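# Sharp Rates for Sparse Quantile Tensor Regression: The Cost of Rotating the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse Tucker quantile regression penalizes the entries of orthonormal factor matrices. Rotating these matrices leaves the fit unchanged but alters the penalty. We determine what this costs a global minimizer, proving lower bounds for Gaussian data and upper bounds for sub-Gaussian designs. For the estimator of Lu, Zhu and Lian (2020), with their tuning, their entrywise bound on the core and ranks $(2,2,2)$, the worst-case error has order $\{s\log(p\vee n)/n\}^{1/4}$. This is the square root of the published rate. A larger bound on the core restores the exponent $1/2$, but the published dependence on the ranks still fails, and we find the correct one. We then consider every nondecreasing function of the $\ell_q$ norms of the factors, $0<q\le1$, with arbitrary tuning. For equal modes, a small core, factors sparse relative to their length and a sufficiently large sample, the best such penalty has a worst-case squared error exceeding that of an $\ell_0$ constraint by at least the order of the rank.

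**Keywords:** Bridge penalty, Lower bound, Quantile regression, Rotation, Tucker decomposition

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) with a tensor covariate has many more coefficients than observations, so some structure is needed. Lu, Zhu and Lian (2020), referred to below as LZL, assume a Tucker decomposition with sparse orthonormal factors and penalize the product of their $\ell_1$ norms. For bounded ranks, their Theorem 2 states the error bound $\sqrt{s\log(p\vee n)/n}$, where $s$ is the product of the factor sparsities and $p$ is the number of coefficients. It also states how the bound grows with the ranks. As alternatives, they suggest sums and weighted sums of the same norms.

Several related estimators have been analysed. Convex penalties on the whole tensor were studied by Raskutti et al. (2019) and, for the check loss, by Lu et al. (2024). For least squares, Ahmed et al. (2020) used hard sparsity constraints on the factors, and Zhang et al. (2020) obtained optimal rates for row-sparse factors. Wang et al. (2022) used the product penalty in autoregression. They identify the factors through the higher-order SVD, and we make no claim about their estimator.

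It is well known that entrywise sparsity of a subspace depends on the basis, whereas row sparsity does not (Vu and Lei, 2013). Factor analysts select a basis by minimizing entrywise criteria (Jennrich, 2004). Lower bounds valid for all tuning parameters are known for convex penalties (Oymak et al., 2015; Bellec, 2018) and for separable penalties under unfavourable designs (Zhang et al., 2017). Those results do not cover penalties on orthonormal factors. We know of no earlier lower bound for the error caused by letting such a penalty choose the basis.

Our contributions are as follows.

- We show that Theorem 2 of LZL is false as stated, by two different examples, and we replace it with bounds that these examples attain. The error in its proof is in inequality (20). That inequality uses optimality for factors that have been rotated towards the truth, although rotation changes the penalty.
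- We prove one lower bound for all monotone functions of the $\ell_q$ norms of the factors, under the size conditions of Theorem 4. It covers products, weighted sums, constraints and data-dependent tuning. A factor with $s_0$ nonzero entries and $r_0$ columns can cost as much as one with $s_0r_0$ nonzero entries.
- We show that this lower bound is sharp, including its logarithm, when the core is small.

Section 2 defines the estimators, Section 3 states the results, and Section 4 constructs the examples. The proofs are in the appendix.

## 2. Models and estimation

### 2.1 Preliminaries

We write $[\mathcal H;V_1,\dots,V_K]=\mathcal H\times_1V_1\cdots\times_KV_K$, and $\mathcal A_{(k)}$ is the mode-$k$ matricization. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letter $O$ denotes a square orthogonal matrix. For a set of rows $T$, the matrix $V_T$ is $V$ with all other rows set to zero.

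For $0<q\le1$, let $|V|_q=\sum_{i,j}|V_{ij}|^q$. This function is subadditive, and Hölder's inequality gives
$$|V|_q\le\|V\|_0^{1-q/2}\|V\|_F^q,\qquad \|V\|_1^{2-q}\le|V|_q\,\|V\|_F^{2-2q}.\tag{1}$$

### 2.2 Penalized Tucker quantile regression

We observe $n$ independent copies of $(y,\mathcal X)$, where $\mathcal X\in\mathbb R^{p_1\times\dots\times p_K}$, $K\ge2$, and $y=\langle\mathcal A,\mathcal X\rangle+\varepsilon$. The conditional $\tau$th quantile of $\varepsilon$ is zero. Put
$$L_n(\mathcal B)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\langle\mathcal B,\mathcal X_i\rangle),\qquad \rho_\tau(u)=u\{\tau-I(u\le0)\}.$$

The parameter space $\Theta$ is that of condition C5 in LZL. It consists of all $\theta=(\mathcal H,V_1,\dots,V_K)$ with $V_k\in\mathbb R^{p_k\times r_k}$, $V_k^TV_k=I$ and $\|\mathcal H\|_\infty\le\bar g$. Write $\mathcal B_\theta=[\mathcal H;V_1,\dots,V_K]$ and $t_\theta=\|\mathcal B_\theta-\mathcal A\|_F$. The LZL estimator is $\widehat{\mathcal A}=\mathcal B_{\hat\theta}$, where $\hat\theta$ minimizes
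$$F(\theta)=L_n(\mathcal B_\theta)+\lambda\Pi(\theta),\qquad \Pi(\theta)=\prod_k\|V_k\|_1,\tag{2}$$
over $\Theta$. More generally, we consider
$$L_n(\mathcal B_\theta)+\phi(|V_1|_q,\dots,|V_K|_q),\tag{3}$$
where $\phi$ takes values in $[0,\infty]$, is nondecreasing in each argument, and is finite somewhere on $\Theta$. Throughout, "minimizer" means global minimizer, as in the theory of LZL.

## 3. Theoretical properties

Let $Q(\Delta)=E\{L_n(\mathcal A+\Delta)-L_n(\mathcal A)\}$. The upper bounds use the following conditions.

**A1.** $\|\langle\mathcal X,\Delta\rangle\|_{\psi_2}\le C\|\Delta\|_F$ for all $\Delta$.

**A2.** $Q(\Delta)\ge c(\|\Delta\|_F^2\wedge\|\Delta\|_F)$ for all $\Delta$.

**A3.** The bound $\bar g$ is a finite constant, and $\mathcal A=[\mathcal G;U_1,\dots,U_K]$ for a point of $\Theta$ with $\|U_k\|_0\le s_k$. Each $\mathcal A_{(k)}$ has rank $r_k$, with nonzero singular values in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

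Condition A2 is condition C8 of LZL, imposed in all directions.

The lower bounds use the *Gaussian model*, in which $\mathcal X$ has independent $N(0,1)$ entries and $\varepsilon$ is an independent normal variable with variance one and $\tau$th quantile zero. Here $Q$ is a function of $t=\|\Delta\|_F$ that vanishes at zero together with its derivative. Its second derivative is $E\{\zeta^2f_\varepsilon(t\zeta)\}$ with $\zeta\sim N(0,1)$, which is positive, continuous and bounded. Hence A1, A2 and conditions C1, C6 and C8 of LZL hold, and $Q(\Delta)\le C\|\Delta\|_F^2$.

Constants $c,C>0$ depend only on $K$, $\tau$, $q$ and, in upper bounds, the constants in A1–A3. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small. Set
$$p=\prod_kp_k,\quad r=\prod_kr_k,\quad s=\prod_ks_k,\quad \lambda_0=\sqrt{\log(p\vee n)/n},\quad \kappa=\lambda\sqrt{sr}.$$

**Theorem 1** *Assume A1–A3, $\lambda\ge C\lambda_0$ and $\kappa\le c$. With probability at least $1-C/(p\vee n)$, every minimizer of (2) satisfies*

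*(a) $\|\widehat{\mathcal A}-\mathcal A\|_F\le C\sqrt\kappa$;*

*(b) $\|\widehat{\mathcal A}-\mathcal A\|_F\le C\kappa$, provided that $\bar g\ge\sigma_{\max}$.*

The next two theorems show that neither bound can be improved.

**Theorem 2** *In the Gaussian model, let $K=3$, $r_1=r_2=r_3=2$, $4\le s_k\le p_k$ and $\bar g=1$. Suppose $\lambda\ge C\lambda_0$ and $\kappa\le c$. There is a tensor $\mathcal A$ satisfying A3, with $\|\mathcal G\|_\infty\le0.9$ and singular values in $[1,2]$, such that with probability at least $1-C/(p\vee n)$ every minimizer of (2) satisfies*
$$\|\widehat{\mathcal A}-\mathcal A\|_F\ge c\sqrt\kappa .$$

For $\lambda\asymp\lambda_0$, this is $\{s\log(p\vee n)/n\}^{1/4}$. The tensor depends on $n$ and $\lambda$, as usual in a worst-case bound. When $\kappa\to0$, all hypotheses of Theorem 2 of LZL hold with uniform constants, and that theorem would give an error of $O(\kappa)$.

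Theorem 2 exploits the bound on the core, which LZL use in their proof but do not impose in their algorithm. The remaining lower bounds hold with or without it. We call the model *balanced* if $p_k=p_0$, $r_k=r_0\ge2$ and $s_k=s_0\le p_0$ for all $k$, and we then write $\ell=\log(ep_0/s_0)$.

**Theorem 3** *In the balanced Gaussian model, let $s_0\ge Cr_0\log r_0$ and $2\le\bar g\le\infty$. Suppose $\lambda\ge C\lambda_0$ and $\kappa\le c/\sqrt{\log r_0}$. There is a tensor $\mathcal A$ with $\|U_k\|_0\le s_0$ and all $r_0$ singular values in each mode equal to one, such that with probability at least $1-C/(p\vee n)$ every minimizer of (2) satisfies*
$$\|\widehat{\mathcal A}-\mathcal A\|_F\ge c\kappa .$$

For this tensor and $\bar g=2$, the quantities $b_n$ and $d_n$ of LZL have order $\sqrt{sr/r_0}$. Their bound is therefore $O(\kappa/\sqrt{r_0})$, which fails as $r_0\to\infty$.

The loss caused by the rank remains if we retune, combine the norms in another way, or use a bridge penalty.

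**Theorem 4** *In the balanced Gaussian model, let $0<q\le1$, $Cr_0\log r_0\le s_0\le p_0/2$, $2\le\bar g\le\infty$ and*
$$n\ge C\Big\{r+s_0\ell\,\big(p_0r_0\log r_0/s_0\big)^{2/q-1}\Big\}.\tag{4}$$
*There is a tensor $\mathcal A$ with $\|U_k\|_0\le s_0$ and all $r_0$ singular values in each mode equal to one, for which the following holds with probability at least $1-Ce^{-cs_0r_0\ell}$. Simultaneously for all $\phi$, every minimizer of (3) satisfies*
$$\|\widehat{\mathcal A}-\mathcal A\|_F^2\ge c\,\frac{s_0r_0\ell}{n}.$$

The function $\phi$ may thus depend on the data and on $\mathcal A$. For $q=1$, condition (4) reads $n\ge C(r+p_0r_0\ell\log r_0)$, which allows $n\ll p$.

**Theorem 5** *Assume A1–A3 in the balanced model, with $\bar g\ge\sigma_{\max}$. In each case below, every minimizer satisfies $\|\widehat{\mathcal A}-\mathcal A\|_F^2\le CM/n$ with probability at least $1-Ce^{-M}$.*

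*(a) $M=r+s_0r_0\ell$, $n\ge C(r+p_0r_0)$, and $L_n$ is minimized subject to $|V_k|_q\le\min_O|U_kO|_q$ for all $k$.*

*(b) $M$ and $n$ are as in (a), and the penalty is $\lambda\sum_k\|V_k\|_1$ with $\lambda=C_0\sqrt{\ell/n}$ for a large constant $C_0$.*

*(c) $M=r+s_0\log(ep_0r_0/s_0)$, $n\ge CM$, and $L_n$ is minimized subject to $\|V_k\|_0\le s_0$ for all $k$.*

Parts (a) and (b) match Theorem 4 whenever $r\le s_0r_0\ell$, which always holds for $K=2$. Part (c) is the usual parameter count and serves only as a benchmark. If in addition $r\le s_0\le\sqrt{p_0}$, the best $\ell_q$ penalty has worst-case squared error of order $r_0s_0\log p_0/n$ for each fixed $q\in(0,1]$. The $\ell_0$ constraint attains $s_0\log p_0/n$.

## 4. Examples

Let $N(b)$ be the matrix $I\otimes\mathbf 1_b/\sqrt b$, padded with zero rows to the required size. Its columns are orthonormal, and
$$|N(b)O|_q=b^{1-q/2}|O|_q .$$
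For $O$ of order $r_0$ we have $|O|_q\ge\|O\|_1\ge r_0$, and $\|O\|_1=r_0$ only for signed permutation matrices.

### 4.1 A cheap basis that is just infeasible

For $i,j,k\in\{0,1\}$, let $\mathcal G^*_{ijk}=1$ if $i+j+k$ is even and $\mathcal G^*_{ijk}=1/4$ otherwise. Each matricization has squared singular values $25/8$ and $9/8$. Define
$$\mu(O_1,O_2,O_3)=\big\|[\mathcal G^*;O_1^T,O_2^T,O_3^T]\big\|_\infty .$$

Rotate the three modes through small angles $\alpha=(\alpha_1,\alpha_2,\alpha_3)$. An entry with $i+j+k$ even becomes
$$1+\tfrac14\{(-1)^i\alpha_1+(-1)^j\alpha_2+(-1)^k\alpha_3\}+O(\|\alpha\|^2).$$
The four sign vectors sum to zero and span $\mathbb R^3$, so one of the four linear terms is at least $c\|\alpha\|$. Thus $\mu\ge1$ near the identity, and by symmetry near every triple of signed permutations. By compactness, there is an absolute constant $c_0>0$ such that
$$\mu(O_1,O_2,O_3)<1\quad\Longrightarrow\quad\prod_k\|O_k\|_1\ge8+c_0.\tag{5}$$

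This local minimum of $\mu$ is not global, since rotating the first mode through $\pi/4$ gives $\mu=5/(4\sqrt2)<0.89$. For $0<\eta\le0.01$ and $b_k=\lfloor s_k/4\rfloor$, set
$$\mathcal A=(1+\eta)[\mathcal G^*;N(b_1),N(b_2),N(b_3)].\tag{6}$$
After that rotation, the core has entries at most $0.9$ in absolute value and the factors have at most $4b_k\le s_k$ nonzero entries. So A3 holds with $\bar g=1$. The basis with the smallest penalty, however, becomes feasible only after the tensor moves a distance of order $\eta$.

### 4.2 A cheap basis that is dense

Let $v=\mathbf 1_{r_0}/\sqrt{r_0}$ and $h=1+\lceil\log_2r_0\rceil$. There is an orthogonal matrix $R$ with first column $v$ and at most $r_0h$ nonzero entries. To build it, halve $\{1,\dots,r_0\}$ recursively. For each split, take the unit vector that is supported on the set being split, is constant on each part, and sums to zero. This is the Haar construction; see Cheon and Shader (2000).

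Put $b=\lfloor s_0/(2r_0h)\rfloor$, $m=\lfloor s_0/2\rfloor$ and $N=N(b)$. Let $T$ be the $m$ rows following the nonzero rows of $N$, and let $f$ equal $m^{-1/2}$ on $T$ and zero elsewhere. For $0<\delta<1$, define
$$U_\delta=N(I-\gamma vv^T)+\delta fv^T,\qquad \gamma=1-\sqrt{1-\delta^2}\le\delta^2 .$$
Then $U_\delta^TU_\delta=I$ and $\|U_\delta-N\|_F\le\sqrt2\,\delta$.

The basis $U_\delta R$ equals $NR$ with its first column replaced by $\sqrt{1-\delta^2}Nv+\delta f$. It has at most $br_0h+m\le s_0$ nonzero entries. The basis $U_\delta$ has more than $mr_0$ of them.

The following inequality forces every basis with a small penalty to be dense on $T$. If $o$ is a unit vector and $a=\|o\|_1$, then $|\mathbf 1^To|\ge2\|o\|_\infty-a\ge2/a-a\ge4-3a$. Summing over the columns of $O$ gives
$$\|O^T\mathbf 1\|_1\ge4r_0-3\|O\|_1.\tag{7}$$

We combine $U_\delta$ with the core $\mathcal I$ that has ones on its superdiagonal and zeros elsewhere. For any orthonormal factors, the resulting tensor has all nonzero singular values equal to one. Every $\theta$ with $t_\theta\le1$ then satisfies
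$$\|\mathcal H\|_\infty\le\|(\mathcal B_\theta)_{(1)}\|_{op}\le2.\tag{8}$$
Hence a bound $\bar g\ge2$ excludes no decomposition near $\mathcal A$.

## 5. Conclusion

A penalty on orthonormal factors selects its own basis, which may differ from the sparse basis assumed in the model. With a tight entrywise bound on the core, this can halve the exponent of the convergence rate. Taking $\bar g\ge\sigma_{\max}$ removes that problem. The loss of a factor $r_0$ in squared error remains for every penalty of the form (3).

Our results concern global minimizers, and do not describe other limit points of alternating algorithms. Theorem 4 also leaves open smaller sample sizes and penalties such as SCAD, whose shape changes with the tuning parameter.

## Appendix A.

Let $\nu(\Delta)=L_n(\mathcal A+\Delta)-L_n(\mathcal A)-Q(\Delta)$. For a set $\mathcal D$, let $w(\mathcal D)=E\sup_{\Delta\in\mathcal D}|\langle\Xi,\Delta\rangle|$, where $\Xi$ is standard Gaussian. Since $\rho_\tau$ is 1-Lipschitz, A1 gives $\|\nu(\Delta)-\nu(\Delta')\|_{\psi_2}\le C\|\Delta-\Delta'\|_F/\sqrt n$. By Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), with probability at least $1-2e^{-x}$,
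$$\sup_{\mathcal D}|\nu|\le Cn^{-1/2}\Big\{w(\mathcal D)+\sqrt x\,\sup_{\mathcal D}\|\Delta\|_F\Big\}.\tag{9}$$

Let $S_k$ be the set of nonzero rows of $U_k$. It does not depend on the basis, and $|S_k|\le s_k$. Write $\Pi^{in}(\theta)=\prod_k\|V_{k,S_k}\|_1$. Lemmas 1–5 are stated and proved in Section A.5.

### A.1 Proof of Theorem 1

An $\ell_1$ ball of radius $u$ has $w\le Cu\sqrt{\log(p\vee n)}$. Apply (9) with $x=2\log(p\vee n)$ to the radii $2^j\lambda_0$, $j\ge0$. Since $\|\mathcal B_\theta-\mathcal A\|_1\le2\bar gp$, only $C\log(p\vee n)$ radii are needed. With probability at least $1-C/(p\vee n)$,
$$|\nu(\mathcal B_\theta-\mathcal A)|\le C\lambda_0(\|\mathcal B_\theta-\mathcal A\|_1+\lambda_0)\quad\text{for all }\theta\in\Theta.\tag{10}$$

The rows of $V_K\otimes\dots\otimes V_1$ indexed outside $S_1\times\dots\times S_K$ have total $\ell_1$ norm $\Pi-\Pi^{in}$. Therefore $\|\mathcal B_\theta-\mathcal A\|_1\le\sqrt s\,t_\theta+\bar g(\Pi-\Pi^{in})$. For $\lambda\ge C\lambda_0$, this gives
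$$F(\theta)-L_n(\mathcal A)\ge c(t_\theta^2\wedge t_\theta)-C\lambda_0(\sqrt s\,t_\theta+\lambda_0)+\lambda\Pi^{in}(\theta).\tag{11}$$
Note that $\lambda_0\sqrt s\le\kappa$, and let $t=t_{\hat\theta}$.

(a) We have $\|U_k\|_1\le\sqrt{s_kr_k}$, so comparison with the true parameter gives $F(\hat\theta)-L_n(\mathcal A)\le\kappa$. By (11), $t^2\wedge t\le C\kappa(t+1)$. For small $\kappa$, this forces $t\le1$ and then $t\le C\sqrt\kappa$.

(b) Let $a_k=\min_O\|U_kO\|_1\le\sqrt{s_kr_k}$. Every rotated core has entries at most $\sigma_{\max}\le\bar g$ in absolute value, so $F(\hat\theta)-L_n(\mathcal A)\le\lambda\prod_ka_k$. Lemma 1 gives $\|V_{k,S_k}\|_1\ge a_k-Ct_\theta\sqrt{s_kr_k}$, and hence
$$\Pi^{in}(\theta)\ge\prod_ka_k-Ct_\theta\sqrt{sr}.\tag{12}$$
Now (11) yields $t^2\wedge t\le C\kappa t+C\kappa^2$, so $t\le C\kappa$. ∎

### A.2 Proofs of Theorems 2 and 3

We work on the event (10). Suppose that $\theta,\theta_0\in\Theta$ satisfy $t_\theta,t_{\theta_0}\le u$ and that $\mathcal B_{\theta_0}$ is supported on $S_1\times\dots\times S_K$. Bound $F(\theta)$ below by (11), and bound $F(\theta_0)$ above by (10) and $Q(\Delta)\le C\|\Delta\|_F^2$. This gives
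$$F(\theta)-F(\theta_0)\ge\lambda\{\Pi^{in}(\theta)-\Pi(\theta_0)\}-C(u^2+s\lambda_0^2).\tag{13}$$

*Theorem 2.* Take $\mathcal A$ from (6) and $\theta_0=(\mathcal G^*,N(b_1),N(b_2),N(b_3))$. Then $\theta_0\in\Theta$, $t_{\theta_0}\le C\eta$ and $\Pi(\theta_0)=8\sqrt{b_1b_2b_3}$.

Let $\theta\in\Theta$ have $t_\theta\le c_1\eta$. Lemma 1, applied to the decomposition (6), gives matrices $O_k$ with
$$1\ge\|\mathcal H\|_\infty\ge(1+\eta)\mu(O_1,O_2,O_3)-Cc_1\eta .$$
For small $c_1$, this forces $\mu<1$. By (5) and Lemma 1,
$$\Pi^{in}(\theta)\ge\prod_k\sqrt{b_k}\,(\|O_k\|_1-Cc_1\eta)\ge(8+c_0/2)\sqrt{b_1b_2b_3}.$$
So (13) gives $F(\theta)-F(\theta_0)\ge c\kappa-C(\eta^2+\kappa^2)$. This is positive if $\eta$ is a small multiple of $\sqrt\kappa$ and $\kappa$ is small. No minimizer therefore lies within $c_1\eta$ of $\mathcal A$. ∎

*Theorem 3.* By (8), it suffices to treat $\bar g=2$. With $N'=N(\lfloor s_0/r_0\rfloor)$, set
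$$\mathcal A=[\mathcal I;U_\delta,N',\dots,N'],\qquad\theta_0=(\mathcal I,N,N',\dots,N').$$
Then $t_{\theta_0}\le\sqrt2\,\delta$. Take $\delta=\beta\kappa$ for a small constant $\beta\le1$. Since $1/(2h)\le br_0/m\le1$, the assumption on $\kappa$ gives $\delta\le\frac13\sqrt{br_0/m}$. For every $O$, inequality (7) shows that
$$\begin{aligned}\|U_\delta O\|_1&\ge\sqrt b\,\|O\|_1+(\delta\sqrt m-\gamma\sqrt{br_0})\|O^Tv\|_1\\&\ge\sqrt b\,\|O\|_1+\tfrac12\delta\sqrt{m/r_0}\,(4r_0-3\|O\|_1)\\&\ge\|N\|_1+\tfrac12\delta\sqrt{mr_0}.\end{aligned}$$
The last step uses $\|O\|_1\ge r_0$ and the fact that the coefficient of $\|O\|_1$ is positive.

Also, $\min_O\|N'O\|_1=\|N'\|_1\ge\sqrt{s_0r_0/2}$. Hence $\prod_ka_k\ge\Pi(\theta_0)+c\delta\sqrt{sr}$. If $t_\theta\le c_1\delta$ with $c_1$ small, (12) and (13) give
$$F(\theta)-F(\theta_0)\ge\kappa^2\{c\beta-C\beta^2-C(\lambda_0/\lambda)^2\}.$$
Choose $\beta$ small and then require $\lambda/\lambda_0$ to be large. The right side is positive, so no minimizer lies within $c_1\beta\kappa$ of $\mathcal A$. ∎

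### A.3 Proof of Theorem 4

We show that every point close to $\mathcal A$ is beaten by another point with a smaller loss and a smaller value of each $|V_k|_q$. The improvement deletes the rows in $T$ and spends part of the saved penalty on fitting noise. These two effects correspond to the bias and the noise barrier of Bellec (2018).

Let $\omega=\sqrt{s_0r_0\ell/n}$, $\delta=\beta\omega$ and $\mathcal A=[\mathcal I;U_\delta,\dots,U_\delta]$. The small constant $\beta$ is chosen last. Other constants do not depend on it, except in probability bounds. Put
$$\Gamma=(s_0r_0)^{1-q/2}\delta^q,\qquad\Gamma_1=(p_0r_0)^{1-q/2}\delta^q .$$
Condition (4) gives $\omega^2\le r_0(b/p_0)^{2/q-1}\le s_0/p_0$. In particular, $\omega\le1$ and $n\ge p_0r_0$. Since $|N|_q=r_0b^{1-q/2}\le(s_0r_0)^{1-q/2}$, it also gives
$$\Gamma_1\le\beta^q|N|_q,\qquad\Gamma_1\delta^q\le\beta^q\Gamma.\tag{14}$$

**Step 1: the score.** Let $\psi_i=\tau-I(\varepsilon_i\le0)$ and $\mathcal W=n^{-1}\sum_i\psi_i\mathcal X_i$. By convexity,
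$$L_n(\mathcal B)-L_n(\mathcal A)\ge-\langle\mathcal W,\mathcal B-\mathcal A\rangle\quad\text{for all }\mathcal B.\tag{15}$$
Given the errors, $\mathcal W$ has independent centred normal entries of variance $\|\psi\|^2/n^2\asymp1/n$. Define $p_0\times r_0$ matrices $Z_k$ by
$$\langle Z_k,D\rangle=\langle\mathcal W,[\mathcal I;U_\delta,\dots,D,\dots,U_\delta]\rangle,$$
with $D$ in position $k$. The map from $D$ to this tensor is an isometry, so each $Z_k$ also has independent normal entries of that variance.

Let $J=\{s_0+1,\dots,p_0\}$. By Gaussian concentration and Lemmas 2 and 3, the following hold with probability at least $1-Ce^{-cn\delta^2}$.

1. $|\langle\mathcal W,\Delta\rangle|\le C\|\Delta\|_F$ for every $\Delta$ whose multilinear ranks are at most $2r_0$.
2. $|f^TZ_kv|\le\delta$ and $\|Z_{k,T}\|_F\le C\omega$ for all $k$.
3. For every $O$, there is a matrix $E$ supported on the rows $J$ with $\|E\|_0\le s_0r_0$, $\|E\|_F=1$ and $\langle Z_1O,E\rangle\ge c\omega$.

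**Step 2: the rows in $T$ carry a large penalty.** Let $t_\theta\le c_1\delta$, where $c_1\le1/6$. Replace each $V_k$ by an orthonormal basis of its span that minimizes $|\cdot|_q$, and rotate the core accordingly. This preserves $\mathcal B_\theta$, is feasible by (8), and increases no $|V_k|_q$. It suffices to beat this new point.

Lemma 1 gives $\|V_k-U_\delta O_k\|_F\le\sqrt2c_1\delta$, so $\|V_k-NO_k\|_F\le2\delta$. By (1) and minimality,
$$b^{1-q/2}|O_k|_q-2\Gamma_1\le|V_k|_q\le|V_kO_k^T|_q\le|N|_q+2\Gamma_1.\tag{16}$$
For small $\beta$, (14) and (16) imply $\|O_k\|_1\le|O_k|_q\le7r_0/6$. Then (7) gives $\|O_k^Tv\|_1\ge\sqrt{r_0}/2$, and
$$\|V_{k,T}\|_1\ge\big(\tfrac12-\sqrt2c_1\big)\delta\sqrt{mr_0}\ge\tfrac14\delta\sqrt{mr_0},\qquad\|V_{k,T}\|_F\le2\delta .$$
The second inequality in (1) now yields $|V_{k,T}|_q\ge3c_2\Gamma$, for a constant $c_2\le1$ that does not depend on $c_1$.

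**Step 3: improving the linearized loss.** Take $E$ from item 3 with $O=O_1$. Put $E_1=c_2^{1/q}\delta E$ and $E_k=0$ for $k\ge2$, so that $|E_k|_q\le c_2\Gamma$. Define
$$\widetilde V_k=V_k-V_{k,T}+E_k,\qquad V_k'=\widetilde V_k(\widetilde V_k^T\widetilde V_k)^{-1/2},\qquad\theta'=(\mathcal H,V_1',\dots,V_K').$$
The matrices $V_k$ and $\widetilde V_k$ differ only on the rows $T\cup J$, where both have Frobenius norm at most $C\delta$. Hence $\|\widetilde V_k^T\widetilde V_k-I\|_F\le C\delta^2$ and $\|V_k'-\widetilde V_k\|_F\le C\delta^2$. Thus $\theta'\in\Theta$ and $t_{\theta'}\le C_1\delta$ for a constant $C_1$. By (1) and (14), for small $\beta$,
$$|V_k'|_q\le|V_k|_q-3c_2\Gamma+c_2\Gamma+C\Gamma_1\delta^q\le|V_k|_q-c_2\Gamma.\tag{17}$$

Now rotate both $\theta$ and $\theta'$ by the matrices $O_k^T$. By Lemma 1, the core is then within $C\delta$ of $\mathcal I$, and all factors are within $C\delta$ of $U_\delta$. Expand $\mathcal B_{\theta'}-\mathcal B_\theta$ as a telescoping sum over the modes. In its $k$th term, replace in turn the core by $\mathcal I$, each other factor by $U_\delta$, and $(V_k'-V_k)O_k^T$ by $(E_k-V_{k,T})O_k^T$. Each replacement changes the term by a tensor of ranks at most $r_0$ and Frobenius norm at most $C\delta^2$. By item 1,
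$$\langle\mathcal W,\mathcal B_{\theta'}-\mathcal B_\theta\rangle\ge\langle Z_1O_1,E_1\rangle-\sum_k\langle Z_k,V_{k,T}O_k^T\rangle-C\delta^2 .$$
The first term is at least $c\,c_2^{1/q}\delta\omega$. Since $\|V_{k,T}O_k^T-\delta fv^T\|_F\le\sqrt2c_1\delta$, item 2 bounds each summand by $\delta^2+Cc_1\delta\omega$. Fixing $c_1$ small, we obtain
$$\langle\mathcal W,\mathcal B_{\theta'}-\mathcal B_\theta\rangle\ge c_3\delta\omega-C\delta^2.\tag{18}$$

**Step 4: returning to the check loss.** The point $\theta'$ may depend on all the data. We replace it by one of a few points that depend only on $\mathcal W$. For $j\in\mathbb Z^K$, let $\theta_j$ be a measurable maximizer of $\langle\mathcal W,\mathcal B_\theta-\mathcal A\rangle$ over the compact set
$$\{\theta\in\Theta:\ t_\theta\le C_1\delta,\ \ |V_k|_q\le j_kc_2\Gamma\text{ for all }k\},$$
whenever this set is nonempty.

For the point $\theta$ of Step 2, let $j_k$ be the largest integer with $j_kc_2\Gamma<|V_k|_q$. By (17), the set indexed by $j$ contains $\theta'$. By (16), $\big||V_k|_q-|N|_q\big|\le2\Gamma_1\le2(p_0/s_0)\Gamma$. Hence $j$ belongs to a deterministic set of at most $Ce^{K\ell}$ indices.

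For each such index, apply Lemma 4 with $u=C\delta$ to $\Delta=\mathcal B_{\theta_j}-\mathcal A$, replacing $\Delta$ by zero if item 1 fails. The total failure probability is at most $C\exp(K\ell-\beta^2s_0r_0\ell)$. This is at most $Ce^{-cs_0r_0\ell}$ because $s_0$ exceeds a large constant. On the remaining event, (18) and (15) give
$$\begin{aligned}L_n(\mathcal B_{\theta_j})-L_n(\mathcal A)&\le-\langle\mathcal W,\mathcal B_{\theta'}-\mathcal A\rangle+C\delta^2\\&\le L_n(\mathcal B_\theta)-L_n(\mathcal A)-\delta\omega(c_3-C\beta).\end{aligned}$$
For small $\beta$, the point $\theta_j$ has a strictly smaller loss than $\theta$ and a smaller value of every $|V_k|_q$. The event does not involve $\phi$. So no point with $t_\theta\le c_1\beta\omega$ minimizes (3) for any $\phi$. ∎

### A.4 Proof of Theorem 5

Part (c) follows from Lemma 2 and Lemma 5 with $z=0$ and $M'=M$, since $L_n(\widehat{\mathcal A})\le L_n(\mathcal A)$.

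For (a) and (b), let $Y_k=V_{k,S_k^c}$ and $z(\theta)=\sqrt\ell\sum_k\|Y_k\|_1$. We verify the hypotheses of Lemma 5 with $M'=r+p_0r_0\ge M$. The global width bound follows from Lemma 2.

For the local bound, let $t_\theta\le t\le1$ and $z(\theta)\le y$. By Lemma 1,
$$\mathcal B_\theta=[\mathcal G+\mathcal E;\ U_1+D_1+Y_1O_1^T,\ \dots,\ U_K+D_K+Y_KO_K^T],$$
where $D_k$ is supported on the rows $S_k$, and $\mathcal E$, $D_k$ and $Y_k$ have Frobenius norm at most $Ct$. The factors here are orthonormal, and the matricizations of the core have operator norm at most $\sigma_{\max}+1$. On such parameters the Tucker map is $C$-Lipschitz, by telescoping. The Sudakov–Fernique inequality therefore bounds the width by
$$C\Big\{t\sqrt r+t\sqrt{s_0r_0}+\sum_kE\sup_{Y_k,O_k}\langle\Xi O_k,Y_k\rangle\Big\}.$$
Separating the $s_0r_0$ largest entries of $\Xi O$ from the others gives $\langle\Xi O,Y\rangle\le\Phi(O)(\|Y\|_F+\|Y\|_1/\sqrt{s_0r_0})$, with $\Phi$ as in Lemma 3. That lemma shows that the width is at most $C(t\sqrt M+y)$, as required.

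In case (a), the constraint, subadditivity and Lemma 1 give
$$|Y_k|_q\le|U_kO_k|_q-|V_{k,S_k}|_q\le(s_0r_0)^{1-q/2}(Ct_\theta)^q .$$
By (1), $\|Y_k\|_1\le Ct_\theta\sqrt{s_0r_0}$, so $z(\theta)\le Ct_\theta\sqrt M$. Also, $L_n(\widehat{\mathcal A})\le L_n(\mathcal A)$ because $\mathcal A$ has a feasible decomposition.

In case (b), comparison with the $\ell_1$-minimal bases of $\mathcal A$ gives
$$L_n(\widehat{\mathcal A})-L_n(\mathcal A)\le\lambda\{Ct_{\hat\theta}\sqrt{s_0r_0}-z(\hat\theta)/\sqrt\ell\}.$$
For large $C_0$, the negative term absorbs the term in $z$ in Lemma 5.

In both cases, either $t_{\hat\theta}\le C\sqrt{M/n}$ or $t_{\hat\theta}^2\wedge t_{\hat\theta}\le Ct_{\hat\theta}\sqrt{M/n}$. As $M/n$ is small, the second alternative also gives the claim. ∎

### A.5 Auxiliary lemmas

Lemma 1 is used in every proof. Lemmas 2 and 3 are used for Theorems 4 and 5, Lemma 4 for Theorem 4, and Lemma 5 for Theorem 5.

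**Lemma 1** *Let $\mathcal A=[\mathcal G;U_1,\dots,U_K]$ be any decomposition with orthonormal factors, with ranks and singular values as in A3. For each $\theta$ there are orthogonal $O_k$ with*
$$\|V_k-U_kO_k\|_F\le\sqrt2\,t_\theta/\sigma_{\min},\qquad\|\mathcal H-[\mathcal G;O_1^T,\dots,O_K^T]\|_F\le Ct_\theta .$$

**Proof.** We have
$$\sigma_{\min}\|(I-V_kV_k^T)U_k\|_F\le\|(I-V_kV_k^T)\mathcal A_{(k)}\|_F\le t_\theta .$$
If $\alpha_j$ are the principal angles between the two spans, then $\min_O\|V_k-U_kO\|_F^2=2\sum_j(1-\cos\alpha_j)\le2\sum_j\sin^2\alpha_j$. This proves the first bound.

The two cores are $[\mathcal B_\theta;V_1^T,\dots,V_K^T]$ and $[\mathcal A;(U_1O_1)^T,\dots,(U_KO_K)^T]$. By telescoping, their distance is at most $t_\theta+\sigma_{\max}\sum_k\|V_k-U_kO_k\|_F$. ∎

**Lemma 2** *In the balanced model, fix any tensor $\mathcal A_0$. Let $\mathcal D$ consist of all $(\mathcal B-\mathcal A_0)/\|\mathcal B-\mathcal A_0\|_F$, where $\mathcal B=[\mathcal H;V_1,\dots,V_K]\ne\mathcal A_0$ and $\|V_k\|_0\le s_0$. Then $w(\mathcal D)^2\le C\{r+s_0\log(ep_0r_0/s_0)\}$. Without the sparsity restriction, $w(\mathcal D)^2\le C(r+p_0r_0)$.*

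**Proof.** Fix the supports of the factors. Then $\mathcal B-\mathcal A_0$ is a polynomial of degree $K+1$ in $d=r+Ks_0$ parameters. A class of sets defined by one polynomial inequality of bounded degree in $d$ parameters has VC dimension at most $Cd$ (Goldberg and Jerrum, 1995). This applies to the half-spaces $\{\mathcal X:\langle\mathcal X,\mathcal B-\mathcal A_0\rangle>0\}$. Their $u$-packing number in $L_1$ of any probability measure is thus at most $(C/u)^{Cd}$ (Haussler, 1995).

Under the standard Gaussian measure, the distance between two such half-spaces is the angle between their normals divided by $\pi$. The same packing bound therefore holds for the unit normals. There are at most $(ep_0r_0/s_0)^{Ks_0}$ choices of supports, and Dudley's entropy bound finishes the proof. Without sparsity, there is one support and $d=r+Kp_0r_0$. ∎

**Lemma 3** *Let $\Xi$ be a $d\times r_0$ standard Gaussian matrix, where $r_0\le s_0\le d$. Let $\Phi(O)$ be the Euclidean norm of the $s_0r_0$ entries of $\Xi O$ that are largest in absolute value, and put $a^2=s_0r_0\log(ed/s_0)$. Then $E\sup_O\Phi(O)\le Ca$. If $s_0\ge Cr_0$, then $\inf_O\Phi(O)\ge ca$ with probability at least $1-Ce^{-ca^2}$.*

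**Proof.** For fixed $O$, the matrix $\Xi O$ is standard Gaussian and $E\Phi(O)\asymp a$. The upper bound follows from a union bound over subsets of entries. The lower bound follows by taking the largest entry in each of $s_0r_0$ disjoint blocks.

The function $\Phi$ extends to a seminorm on all $r_0\times r_0$ matrices. The operator-norm unit ball is the convex hull of the orthogonal group. At each point of this ball, $\Phi$ therefore has mean at most $Ca$, and it is 1-Lipschitz in $\Xi$. A $1/2$-net of size $5^{r_0^2}$ gives $E\sup\Phi\le C(a+r_0)\le Ca$ over the ball. By concentration, this supremum is at most $Ca$ with probability at least $1-e^{-a^2}$.

Next take a $u$-net of the orthogonal group, of size at most $(3/u)^{r_0^2}$. At all net points $\Phi\ge ca$, except with probability $(3/u)^{r_0^2}e^{-ca^2}$. Then $\inf_O\Phi(O)\ge ca-Cua$. Choose $u$ small and use $a^2\ge Cr_0^2$. ∎

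**Lemma 4** *In the Gaussian model, let $0<u\le1$. Let $\Delta$ be a function of $\mathcal W$ and the errors with $\|\Delta\|_F\le u$ and $|\langle\mathcal W,\Delta\rangle|\le u$. With probability at least $1-4e^{-nu^2}$,*
$$L_n(\mathcal A+\Delta)-L_n(\mathcal A)\le-\langle\mathcal W,\Delta\rangle+Cu^2 .$$

**Proof.** Given the errors, the component of the design matrix orthogonal to $\psi$ is independent of $\mathcal W$. Given also $\mathcal W$, the vector $(\langle\mathcal X_i,\Delta\rangle)_i$ is therefore distributed as
$$\xi=\frac{n\langle\mathcal W,\Delta\rangle}{\|\psi\|^2}\,\psi+\|\Delta\|_F\Big(\zeta-\frac{\psi^T\zeta}{\|\psi\|^2}\,\psi\Big),$$
where $\zeta\sim N(0,I_n)$ is independent of $\mathcal W$ and the errors. With probability at least $1-2e^{-n}$ we have $|\psi^T\zeta|\le\sqrt2\,n$, and then $|\xi_i|\le Cu(1+|\zeta_i|)$ for all $i$. By Knight's identity,
$$\rho_\tau(\varepsilon_i-\xi_i)-\rho_\tau(\varepsilon_i)+\psi_i\xi_i\le(|\xi_i|-|\varepsilon_i|)_+\le\{Cu(1+|\zeta_i|)-|\varepsilon_i|\}_+ .$$
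The variables on the right are independent with $\psi_2$ norm at most $Cu$. Their means are at most $Cu^2$, because the error density is bounded. Their average is thus at most $Cu^2$ with probability at least $1-2e^{-nu^2}$. Finally, $\psi^T\xi/n=\langle\mathcal W,\Delta\rangle$. ∎

**Lemma 5** *Assume A1–A3. Let $\Theta'\subset\Theta$, $z:\Theta'\to[0,\infty)$ and $r\le M\le M'\le cn$. Suppose that the set $\{\mathcal B_\theta-\mathcal A:\theta\in\Theta',\ t_\theta\le t,\ z(\theta)\le y\}$ has width at most $C(t\sqrt M+y)$ for $t\le1$, and at most $Ct\sqrt{M'}$ for all $t$. With probability at least $1-Ce^{-M}$, every $\theta\in\Theta'$ with $t_\theta\ge C\sqrt{M/n}$ satisfies*
$$L_n(\mathcal B_\theta)-L_n(\mathcal A)\ge c(t_\theta^2\wedge t_\theta)-Cz(\theta)/\sqrt n .$$

**Proof.** Fix a small constant $c_1$. For $i,j\ge0$ with $t=2^{-i}\ge C\sqrt{M/n}$, apply (9) with $y=2^jt\sqrt M$ and $x=4^jM+c_1nt^2$. For the points with $t_\theta\le1$, this gives
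$$|\nu(\mathcal B_\theta-\mathcal A)|\le C\{t_\theta\sqrt{M/n}+z(\theta)/\sqrt n+\sqrt{c_1}\,t_\theta^2\}.$$
For $t=2^i>1$, apply (9) with $x=c_1n$ to get $|\nu|\le Ct_\theta(\sqrt{M'/n}+\sqrt{c_1})$. Only $C\log n$ such radii are needed, as $t_\theta\le2\bar g\sqrt r$. The failure probabilities sum to at most $Ce^{-M}$. All terms other than the one in $z$ are absorbed by half of the lower bound in A2. ∎
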